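\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Exact Detection Boundary of the Bayesian Likelihood Ratio Test in Singular Models and Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal likelihood ratio gives the most powerful test on average over the prior. This optimality does not say which individual alternatives the test detects. In a singular model the question is difficult, because the prior mass near the null distribution has different orders in different directions.

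In this paper, we answer the question for general analytic singular models, with a fixed prior and a fixed level. We attach a learning coefficient and a multiplicity to each direction, and derive the limiting power from them. Let $D_n/n$ be the largest Kullback--Leibler divergence of an alternative which the test fails to detect from $n$ observations. Exactly one of the following holds: (1) $D_n$ is bounded; (2) $D_n\sim c\log\log n$; (3) $D_n\sim c\log n$. We give a geometric criterion for the three cases and a formula for $c$.

All three occur in testing homogeneity against $N$ normal components with an unknown common variance. The usual priors give (3) for every $N\ge2$ and every Dirichlet parameter, with $c=1/12$ for two components and the uniform prior. If the prior has a repulsive factor $\prod_{i<j}|b_i-b_j|^\beta$ in the means and a Dirichlet parameter of at least $\beta/2$, the three cases are separated at $\beta=4-4/(N(N-1))$.
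\end{abstract}

\section{Introduction}

A basic question in the use of a normal mixture is whether one component is enough. The null distribution of this test of homogeneity lies at a singularity of the mixture model, so the classical $\chi^2$ theory fails \cite{Hartigan}. For the maximum likelihood ratio, the limit is described by a Gaussian process on the directions in which the model leaves the null distribution \cite{DG,LiuShao}. Likelihood-based tests for normal mixtures have been studied in detail \cite{ChenLi,KS}.

The Bayesian counterpart rests on singular learning theory. There, the order of the marginal likelihood is determined by the real log canonical threshold $\lambda$ and its multiplicity $m$ \cite{W2001,W2009}. Watanabe and Amari \cite{WA} studied estimation in layered models when the truth is at distance $n^{-1/2}$ from a singularity. Kariya and Watanabe \cite{KW} brought this scaling to testing. They calibrated the marginal likelihood ratio at a fixed level and derived its null limit for three normal mixtures with shrinking priors. They proposed that the delicate alternatives are those at Kullback--Leibler divergence of order $1/n$, and they expected the approach to extend to other singular models. Later work treats a variational statistic \cite{KW2}, the prior-averaged error of the second kind \cite{Kariya}, and testability \cite{Plummer}.

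However, the optimality of this test concerns the power averaged over the prior, as does that of the weighted average power tests of \cite{AP}. In nonparametric problems, every test is known to have low local power outside finitely many directions \cite{Janssen}. In a finite-dimensional model, one would still expect the most powerful test to detect every alternative whose divergence is much larger than $1/n$. As far as we know, this has not been examined for singular models.

In this paper, we show that this expectation is false in general, and we determine the exact boundary. The pair $(\lambda,m)$ does not suffice for this purpose. We refine it to a pair $(\lambda(f),m(f))$ for each direction $f$, and treat three cases: (1) the alternative is at distance of order $n^{-1/2}$; (2) it approaches the null distribution more slowly along a given direction; (3) its direction is unknown. The first case follows from the known theory and serves to fix the threshold. The second gives the limiting power function. The third gives the main result: the detection boundary has order $1/n$, $(\log\log n)/n$ or $(\log n)/n$, and no other order occurs.

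For example, consider two components with an unknown common variance and the uniform prior. Let the data come from
\[
\tfrac12\cN(-\rho,1-\rho^2)+\tfrac12\cN(\rho,1-\rho^2).
\]
The sample kurtosis detects this mixture whenever $n\rho^8\to\infty$. The asymptotic power of the Bayesian test is at most its level until $n\rho^8$ reaches $\log n$.

Section 2 sets up the test and the directional learning coefficients. Sections 3 to 5 treat the three cases. Section 6 applies them to normal mixtures with any number of components, and Section 7 concludes.

\section{Framework of the Bayesian Hypothesis Test}

\subsection{Hypotheses and assumptions}

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d.\ sample and let $p_0$ be a positive density. The inner product and norm are those of $L^2(p_0)$. The null hypothesis (N.H.) and the alternative hypothesis (A.H.) are
\begin{eqnarray*}
\mbox{N.H.}&:& z\sim\varphi_0(z),\quad X_i\sim q_z(x)=p_0(x)\exp\{z\cdot S(x)-\Psi(z)\},\\
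\mbox{A.H.}&:& w\sim\varphi_1(w),\quad X_i\sim p_w(x).
\end{eqnarray*}
Here $S$ has $d_0$ orthonormal components of mean zero under $p_0$, the normalizing function $\Psi$ is finite near $0$, and the probability density $\varphi_0$ is continuous and positive at $0$. The case $d_0=0$ is the simple N.H.\ of \cite{KW}. The family of all normal distributions has $d_0=2$. The marginal likelihood ratio is
\[
L(X^n)=\frac{Z_1}{Z_0},\qquad
Z_1=\int\prod_{i=1}^n\frac{p_w(X_i)}{p_0(X_i)}\,\varphi_1(w)dw,\qquad
Z_0=\int\prod_{i=1}^n\frac{q_z(X_i)}{p_0(X_i)}\,\varphi_0(z)dz .
\]
The test chooses the A.H.\ when $L(X^n)>t_n$. We allow any thresholds for which the level at $p_0$ satisfies
\[
P_0(L(X^n)>t_n)\to\gamma\in(0,1).
\]

Let $W$ be the parameter set of the A.H.\ and let $\Pi$ be its prior measure. Put
\[
r_w=\frac{p_w}{p_0}-1,\qquad \hat r_w=\frac{r_w}{\|r_w\|},\qquad K(w)=\int p_w\log\frac{p_w}{p_0},
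\]
\[
W_0=\{w\in W:p_w=p_0\},\qquad W^\perp=\{w\in W:E_wS=0\}.
\]
For $w\in W^\perp$, the member of the N.H.\ closest to $p_w$ is $p_0$, and $K(w)$ is the divergence from $p_w$ to the whole N.H. We study the power against these alternatives. If $d_0=0$, then $W^\perp=W$.

We assume the following conditions, which are of the kind used in \cite{W2009}.
\begin{itemize}
\item[(A1)] The set $W\subset\mathbb R^d$ is compact, is defined by finitely many analytic inequalities, and is the closure of its interior. The prior density is $\varphi_1=\chi\prod_j|\pi_j|^{\alpha_j}$. Here $\chi$ is positive and continuous, $\alpha_j\in\mathbb R$, and the finitely many $\pi_j$ are analytic near $W$ with zero sets of measure zero.
\item[(A2)] The densities $p_w$ are positive, $w\mapsto p_w$ is Lipschitz in $L^1$, and $\sup_wE_w|S|^2<\infty$. The set $W_0$ is nonempty and has measure zero.
\item[(A3)] For every $x$, the map $w\mapsto p_w(x)$ extends holomorphically to a fixed complex neighborhood $U$ of $W_0$. There is a function $H$ with $E_0H^5<\infty$ such that $|p_w|\le Hp_0$ on $U$ and $p_w\ge p_0/H$ on $U\cap W$.
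\end{itemize}
Neither identifiability nor a nonsingular Fisher information is required. Below, $C$ and $c_0$ denote large and small positive constants which may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{Directional learning coefficients}

A \emph{direction} is a limit of $\hat r_w$ as $\|r_w\|\to0$. Let $\cE$ be the set of all directions, and let $\cE^\perp$ be the closed subset obtained with $w\in W^\perp$. Put
\[
\omega_{\lambda,m}(\delta)=\delta^{2\lambda}(\log 1/\delta)^{m-1}.
\]
We call $(\lambda,m)$ \emph{heavier} than $(\lambda',m')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $m>m'$.

\begin{lemma}\label{lem:vol}
For small $\epsilon_0>0$ there is a compact set $\cF\subset L^2(p_0)$ which contains $\hat r_w$ whenever $0<\|r_w\|\le\epsilon_0$. There are pairs $(\lambda(f),m(f))$, $f\in\cE$, taking finitely many values in $(0,\infty)\times\{1,\dots,d\}$, with the following properties. We write $\omega_f=\omega_{\lambda(f),m(f)}$.
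\begin{itemize}
\item[(a)] Fix $\lambda'>0$ and $m'\in\mathbb Z$. The set $\cE'$ of directions whose pair is heavier than $(\lambda',m')$ is closed. For $\delta\le\epsilon_0$ and $0<\eta\le1/2$,
\[
\Pi\bigl(\|r_w\|\le\delta,\ \dist(\hat r_w,\cE')\ge\eta\bigr)\le\eta^{-C}\omega_{\lambda',m'}(\delta),
\]
where the distance to the empty set is infinite.
\item[(b)] Fix $f\in\cE$. For small $\delta$ and $(\log1/\delta)^{-3}\le\eta\le1/2$,
\[
\Pi\bigl(\|r_w-\delta f\|\le\eta\delta\bigr)\ge\eta^{C}\omega_f(\delta).
\]
\item[(c)] Let $(\lambda,m)$ be the heaviest pair, and call the directions with this pair \emph{dominant}. Put $V_n=n^{-\lambda}(\log n)^{m-1}$. Let $\nu_n$ be the image of $\Pi/V_n$, restricted to $0<\|r_w\|\le\epsilon_0$, under
\[
w\mapsto(s,f)=(\sqrt n\|r_w\|,\hat r_w).
\]
Then $\nu_n(s\le A)\le CA^{2\lambda}$ for $A\ge1$, and $\nu_n$ converges vaguely on $[0,\infty)\times\cF$ to
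\[
\nu=s^{2\lambda-1}ds\,\mu(df),
\]
where $\mu$ is a nonzero finite measure on the dominant directions. If $e\in\cE$ and $(\log n)^{-2}\le\eta_n\to0$, the restriction of $\nu_n$ to $\{|\ip ef|\le\eta_n\}$ converges vaguely to the restriction of $\nu$ to $\{\ip ef=0\}$.
\end{itemize}
\end{lemma}

\noindent Remark. By (a) and (b), for every sufficiently small fixed $\eta$,
\begin{equation}\label{eq:def}
\Pi(\|r_w-\delta f\|\le\eta\delta)\asymp\delta^{2\lambda(f)}(\log1/\delta)^{m(f)-1}\qquad(\delta\to0).
\end{equation}
This characterizes the \emph{directional learning coefficient} $\lambda(f)$ and its multiplicity without any coordinates. The proof gives $|r_w|\le C\|r_w\|H$ near $W_0$, and hence $K(w)=\|r_w\|^2/2+O(\|r_w\|^3)$. Thus $(\lambda,m)$ is the usual real log canonical threshold with its multiplicity.

\begin{proof}
We first construct the standard form, following \cite{W2009}. Hironaka's theorem, in the form of \cite{Atiyah}, gives a proper analytic map which is an isomorphism outside a null set. In its local coordinates, finitely many given analytic functions and the Jacobian are monomials times nonvanishing functions. We apply it to $\|r_w\|^2$, the $\pi_j$, and the functions defining $W$, and split the coordinate neighborhoods into orthants.

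This gives finitely many analytic charts $g:[0,1]^d\to W\cap U$ whose images cover a neighborhood of $W_0$ in $W$. In each chart $\|r_{g(u)}\|\asymp u^k$, and the prior is a positive continuous function times $u^{h-1}du$, where all $h_i>0$. Integrals are sums over the charts with a continuous partition of unity.

By Cauchy's estimates, $r_{g(u)}$ is analytic with values in the Banach space of functions bounded by multiples of $H$. For every $\phi\in L^2(p_0)$, the scalar function $\ip{r_{g(u)}}{\phi}$ is $O(u^k)$. Hence the Taylor coefficients of $r_{g(u)}$ at monomials not divisible by $u^k$ vanish, and
\begin{equation}\label{eq:std}
r_{g(u)}=u^kb(u)f(u),\qquad\|f(u)\|=1,\qquad|\partial_u^jf(u)|\le C_jH,
\end{equation}
with $b>0$ and $f$ analytic. Let $\cF$ be the union of the sets $f([0,1]^d)$. Then $\cE$ consists of the $f(u)$ with $u^k=0$.

For a nonempty set $J$ of indices with $k_i>0$, let $\lambda_J=\min_{i\in J}h_i/(2k_i)$, and let $m_J$ be the number of minimizers. Under the normalized measure $u^{h-1}du$, the variables $-k_i\log u_i$ are independent exponential variables with rates $h_i/k_i$. Therefore
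\begin{equation}\label{eq:dens}
t=\prod_{i\in J}u_i^{k_i}\quad\mbox{has density}\ \asymp\ \omega_{\lambda_J,m_J}(t)/t\quad\mbox{on }(0,1/2].
\end{equation}
Give a point $u$ with $u^k=0$ the pair of $J=\{i:k_i>0,\ u_i=0\}$. Give $f\in\cE$ the heaviest pair of the points which represent it, over all charts. Enlarging $J$ never makes its pair lighter. So $\cE'$ is a finite union of images of closed faces, and it is closed.

(a) Let $u$ belong to the event, and put $J=\{i:k_i>0,\ u_i<c_0\eta\}$. Then $\prod_{i\in J}u_i^{k_i}\le\eta^{-C_1}\delta$ for a constant $C_1$. If $\delta>\eta^{2C_1}$, the claimed bound is trivial for large $C$. Otherwise this product is at most $\sqrt\delta$, so $J$ is nonempty. Setting the coordinates in $J$ to zero moves $f(u)$ by less than $\eta$, and so gives a direction outside $\cE'$. Hence the pair of $J$ is not heavier than $(\lambda',m')$. Apply (\ref{eq:dens}) and sum over $J$ and the charts.

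(b) Choose a point $u^0$ which represents $f$ and attains its pair, and let $J$ be its index set. Near $u^0$ we have $r_{g(u)}=t\,(b_0f+O(|u-u^0|))$, with $b_0>0$ and $t$ as in (\ref{eq:dens}). The event therefore contains
\[
\{|u-u^0|_\infty\le c_0\eta,\ \ |b_0t-\delta|\le\eta\delta/2\}.
\]
The coordinates outside $J$ contribute at least $\eta^C$. Rescale those in $J$ by $c_0\eta$ and apply (\ref{eq:dens}).

(c) The bound on $\nu_n(s\le A)$ is (a) with $\cE'=\emptyset$. In a chart, let $J=\{i:h_i=2\lambda k_i\}$. If $|J|<m$, the chart contributes nothing in the limit, by (\ref{eq:dens}).

Suppose that $|J|=m$, and write $u=(u_J,u')$. The density of $t$ is exactly a constant times $\omega_{\lambda,m}(t)/t$. Given $t$, the vector $(k_i\log u_i/\log t)_{i\in J}$ is uniform on the simplex. So for fixed positive $u'$, the measure of $\sqrt n\,u^k$, divided by $V_n$, converges vaguely to a constant times $(u')^{-2\lambda k'}s^{2\lambda-1}ds$. On a bounded range of $s$, all but a vanishing part of this mass has $\max_{i\in J}u_i\le(\log n)^{-3}$. The mass on such a range is at most $C(u')^{-2\lambda k'}$, which is integrable against $(u')^{h'-1}du'$. Dominated convergence gives the limit $\nu$. The contribution of the chart to $\mu$ is the image under $f(0,u')$ of an absolutely continuous measure in $u'$. By (b), $\mu\ne0$.

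Finally, the analytic function $\ip e{f(0,u')}$ is either identically zero or nonzero almost everywhere. In the first case $|\ip e{f(u)}|\le C\max_{i\in J}u_i$, so the whole limiting mass of the chart is retained in $\{|\ip ef|\le\eta_n\}$. In the second case none of it is retained.
\end{proof}

From now on we also assume the following condition, which is automatic if $d_0=0$.
\begin{itemize}
\item[(A4)] $2\lambda>d_0$, and $\cE^\perp$ is nonempty.
\end{itemize}

\subsection{Expansion of the likelihood ratio}

Let the sample be generated from $p_{w_n}$ with $w_n\in W^\perp$. The proofs use the notation
\[
\delta_n=\|r_{w_n}\|,\qquad R_n=\sqrt n\,\delta_n,\qquad e_n=\hat r_{w_n},
\]
\[
\xi_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\{f(X_i)-E_{w_n}f\},\qquad\zeta_n=\frac1{\sqrt n}\sum_{i=1}^nS(X_i),
\]
with $e_n=0$ if $\delta_n=0$. Let $\xi$ be the centered Gaussian process with covariance $\ip f{f'}$.

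\begin{lemma}\label{lem:lik}
In the following statements, the inequalities hold with probability tending to one.
\begin{itemize}
\item[(a)] If $\delta_n\to0$, then $(\xi_n,\zeta_n)\to(\xi,\xi(S))$ in distribution in $C(\cF)\times\mathbb R^{d_0}$. For all $w$ with $0<\|r_w\|\le\epsilon_0$, and $(s,f)$ as in Lemma \ref{lem:vol}(c),
\begin{equation}\label{eq:lan}
\Bigl|\sum_{i=1}^n\log\frac{p_w(X_i)}{p_0(X_i)}-s\{R_n\ip{e_n}f+\xi_n(f)\}+\frac{s^2}2\Bigr|\le Cs^2(\|r_w\|+\delta_n+n^{-1/3}).
\end{equation}
\item[(b)] If $R_n^2=O(\log n)$, the part of $Z_1$ from $\|r_w\|>\epsilon_0$ is at most $e^{-c_0n}$.
\item[(c)] If $w_n\to w\notin W_0$, then $Z_1\ge e^{c_0n}$.
\item[(d)] In all cases $\zeta_n=O_p(1)$ and $Z_0=C_0n^{-d_0/2}e^{|\zeta_n|^2/2}(1+o_p(1))$, where $C_0=(2\pi)^{d_0/2}\varphi_0(0)$, and $C_0=1$ if $d_0=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $p_{w_n}\le Hp_0$. By (\ref{eq:std}) and $E_0H^5<\infty$, every $u$-derivative of $\xi_n(f(u))$ and of $\xi_n(f(u)^2)$ has bounded second moment. By the Sobolev inequality, both processes are bounded in probability in $C^1$ of each chart. This gives tightness. The finite-dimensional limits follow from Lyapunov's theorem. Moreover, $E_{w_n}f=\delta_n\ip{e_n}f$ and $E_{w_n}f^2=1+O(\delta_n)$. Finally,
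\[
|\log(1+r_w)-r_w+r_w^2/2|\le\frac{|r_w|^3}{\min(1,1+r_w)}\le C\|r_w\|^3H^4.
\]
Since $H^4$ is uniformly integrable under $p_{w_n}$, we have $n^{-1}\sum_iH(X_i)^4\le C$ with probability tending to one. This proves (\ref{eq:lan}).

(b) Take any compact subset of $W\setminus W_0$. By compactness in $L^1$, finitely many events separate its members uniformly from $p_0$. Hoeffding's inequality then gives events $G_n$ with $P_0(G_n)\le e^{-2c_0n}$ and $P_w(G_n^c)\le e^{-2c_0n}$ on this subset, for large $n$. By Markov's inequality, the corresponding part of $Z_1$ exceeds $e^{-c_0n}$ with $P_0$-probability at most $2e^{-c_0n}$. Now use the Cauchy--Schwarz bound $P_{w_n}(G)\le e^{R_n^2/2}P_0(G)^{1/2}$.

(c) Let $B_n=\{v\in W:|v-w_n|\le n^{-2}\}$. Resolving only the prior and the boundary gives Lipschitz charts which cover $W$ and have monomial prior densities, so $\Pi(B_n)\ge n^{-C}$. For $v\in B_n$, the laws of $X^n$ under $v$ and $w_n$ differ by $O(1/n)$ in total variation. Take $G_n$ as above and put $G=G_n\cap\{Z_1<e^{c_0n}\}$. Then
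\[
P_{w_n}(G)\le O(1/n)+\Pi(B_n)^{-1}E_0[Z_11_G]\le O(1/n)+n^Ce^{-c_0n}.
\]

(d) The vector $\zeta_n$ has mean zero and bounded variance. Since $\Psi$ is convex and $\Psi(z)\sim|z|^2/2$, Laplace's method applies uniformly for bounded $\zeta_n$.
\end{proof}

We fix $\epsilon_0$ so small that the right side of (\ref{eq:lan}) is eventually at most $s^2/10$. We normalize the statistic and the threshold by
\[
L_n^*=C_0n^{-d_0/2}V_n^{-1}L(X^n),\qquad t_n^*=C_0n^{-d_0/2}V_n^{-1}t_n.
\]
Then $L_n^*=e^{-|\zeta_n|^2/2}(Z_1/V_n)(1+o_p(1))$. The bounds in (\ref{eq:lan}) depend on the sample only through $\xi_n$. By the extended continuous mapping theorem, we may therefore treat $(\xi_n,\zeta_n)$ as a nonrandom, uniformly convergent sequence whenever $\delta_n\to0$.

\section{Case 1: the alternative is at distance of order $n^{-1/2}$}

We start with the scaling of \cite{WA,KW}, which includes the null distribution itself. Define
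\begin{equation}\label{eq:Linf}
L_\infty(\xi)=e^{-|\xi(S)|^2/2}\int\mu(df)\int_0^\infty s^{2\lambda-1}e^{s\xi(f)-s^2/2}\,ds.
\end{equation}

\begin{theorem}\label{th:1}
If $R_n\to R<\infty$ and $e_n\to e$, then $L_n^*\to L_\infty(\xi+R\ip e\cdot)$ in distribution. The law of $L_\infty(\xi)$ has no atom, and $t_n^*$ converges to the unique $t\in(0,\infty)$ with $P(L_\infty(\xi)>t)=\gamma$.
\end{theorem}

\noindent Remark. For $R=0$, the convergence is Watanabe's limit theorem for the free energy \cite{W2009}, written in terms of directions. Apart from the null scores $S$, only the dominant directions appear in the limit.

\begin{proof}
On a bounded range of $s$, use (\ref{eq:lan}) and the convergence $\nu_n\to\nu$. For large $s$ the integrand is at most $\exp(Cs-2s^2/5)$, and $\nu_n(s\le A)\le CA^{2\lambda}$, so the tails are uniformly small. Lemma \ref{lem:lik}(b) removes the rest of $W$.

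Let $T$ be the span of the components of $S$. If $\mu$ is not carried by $T$, choose a unit vector $\phi\perp T$ with $\mu(\ip\phi f\ne0)>0$. Given $\xi-\xi(\phi)\ip\phi\cdot$, the variable $L_\infty$ is a strictly convex function of the independent normal variable $\xi(\phi)$. So it has no atom.

If $\mu$ is carried by $T$, identify $T$ with $\mathbb R^{d_0}$. Then $L_\infty=\int e^{-|\zeta-sf|^2/2}d\nu$ is an analytic function of $\zeta=\xi(S)$. Its integral over $|\zeta|\le A$ has order $A^{2\lambda}$ as $A\to\infty$, so it is not constant by (A4). Again there is no atom.

The positive variable $L_\infty$ is a continuous function of a Gaussian element, so its support is an interval. Hence its quantiles are unique, and $t_n^*\to t$.
\end{proof}

\section{Case 2: the alternative approaches more slowly}

\subsection{Asymptotic distribution of the test statistic}

When $R_n\to\infty$, a direction with less prior mass may compensate for it by a larger likelihood. We divide the directions $e\in\cE$ into three classes.
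\begin{itemize}
\item $e$ is \emph{visible} if $\ip ef>0$ for some dominant $f$.
\item $e$ is \emph{weakly hidden} if it is not visible, but $\ip ef>0$ for some $f$ with $\lambda(f)=\lambda$. In this case put $\ell_n=\log\log n$. Put $\Delta(f)=m-m(f)$ if $\lambda(f)=\lambda$, and $\Delta(f)=\infty$ otherwise.
\item $e$ is \emph{strongly hidden} in the remaining case. Put $\ell_n=\log n$ and $\Delta(f)=\lambda(f)-\lambda$.
\end{itemize}
For a hidden direction, define
\begin{equation}\label{eq:c}
c(e)=\min\left\{\frac{\Delta(f)}{\ip ef^2}\ :\ f\in\cE,\ \ip ef>0\right\},
\end{equation}
and let $\cM(e)$ be the set of minimizers. By Lemma \ref{lem:vol}, $\Delta$ is lower semicontinuous and takes finitely many values. On $\{\ip ef>0\}$ it is positive and not always infinite. Hence $0<c(e)<\infty$, and $\cM(e)$ is nonempty and compact.

Let $L^e_\infty(\xi)$ be (\ref{eq:Linf}) with $\mu$ restricted to $\{\ip ef=0\}$, and put
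\[
Y_e=\max_{f\in\cM(e)}\frac{\xi(f)}{\ip ef}.
\]

\begin{theorem}\label{th:2}
Assume that $\delta_n\to0$, $R_n\to\infty$ and $e_n\to e$.
\begin{itemize}
\item[(i)] If $e$ is visible, or if $e$ is hidden and $\liminf R_n^2/\ell_n>2c(e)$, then $L_n^*\to\infty$ in probability. The power tends to one.
\item[(ii)] Assume that $e$ is hidden, $R_n^2\|e_n-e\|\to0$, and
\[
x_n=R_n-\sqrt{2c(e)\ell_n}\ \to\ x\in[-\infty,\infty).
\]
Then $L_n^*$ converges in distribution in $[0,\infty]$ to the variable which equals $L_\infty^e(\xi)$ if $x+Y_e<0$, and $\infty$ otherwise. The power tends to
\[
P\bigl(L_\infty^e(\xi)>t\ \mbox{ or }\ x+Y_e>0\bigr).
\]
\end{itemize}
\end{theorem}

\noindent Remark. Since $nK(w_n)\sim R_n^2/2$, the boundary in the direction $e$ is $nK=c(e)\ell_n$. Below it, that is, for $x=-\infty$, the limiting power is $\gamma_e=P(L^e_\infty>t)\le\gamma$. If $\cM(e)=\{e\}$, then $Y_e=\xi(e)$ is independent of $L_\infty^e$, and the limiting power is
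\begin{equation}\label{eq:power}
\gamma_e+(1-\gamma_e)\Phi(x),
\end{equation}
where $\Phi$ is the standard normal distribution function. Power functions of this form are known in minimax signal detection \cite{IS}.

\begin{proof}
Write $\vartheta(f)=\ip ef$, $R=R_n$, $\ell=\ell_n$ and $c=c(e)$. Since $\omega_f$ is increasing near zero, for $n^{-1/2}\le\delta\to0$ we have
\begin{equation}\label{eq:low}
\omega_f(\delta)/V_n\ge
\begin{cases}c_0&\mbox{if $f$ is dominant},\\ \ell^{-C}e^{-\Delta(f)\ell}&\mbox{if $e$ is hidden and $f\in\cM(e)$}.\end{cases}
\end{equation}

(i) Choose a dominant $f$ with $\vartheta=\vartheta(f)>0$ if $e$ is visible, and choose $f\in\cM(e)$ otherwise. Restrict $Z_1$ to the set
\begin{equation}\label{eq:ball}
\|r_w-\vartheta\delta_nf\|\le\eta\vartheta\delta_n,
\end{equation}
with $\eta$ small and fixed. By (\ref{eq:lan}), the log likelihood ratio on this set is eventually at least $(1-C\eta)\vartheta^2R^2/2$. Lemma \ref{lem:vol}(b) and (\ref{eq:low}) give $Z_1/V_n\to\infty$. In the hidden case we use $\Delta(f)=c\vartheta^2$ and take $\eta$ small enough.

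(ii) Now $R=O(\sqrt\ell)$, so Lemma \ref{lem:lik}(b) applies. On $s>4R$ the integrand is at most $\exp(Cs-s^2/10)$, and this part of $Z_1/V_n$ tends to zero. On $s\le4R$, the error in (\ref{eq:lan}) and the error from replacing $e_n$ by $e$ are both $o(1)$. It remains to find the limit of
\begin{equation}\label{eq:I}
I_n=\int_{s\le4R}\exp\Bigl(s\{R\vartheta(f)+\xi_n(f)\}-\frac{s^2}2\Bigr)d\nu_n.
\end{equation}
Put $\eta=\ell^{-2}$, so that $R^2\eta\to0$. The variable $Y_e-\xi(e)$ is independent of $\xi(e)$. Hence $x+Y_e\ne0$ almost surely, and there are two cases.

\emph{Suppose that $x+Y_e>0$.} Choose $f\in\cM(e)$ with $x\vartheta+\xi(f)>0$, where $\vartheta=\vartheta(f)$. On the set (\ref{eq:ball}) with the present $\eta$, the exponent in (\ref{eq:I}) is
\[
\frac{\vartheta^2R^2}2+\vartheta R\,\xi(f)+o(R)=\Delta(f)\ell+\sqrt{2\Delta(f)\ell}\,\{x\vartheta+\xi(f)+o(1)\}.
\]
By Lemma \ref{lem:vol}(b) and (\ref{eq:low}), the $\nu_n$-mass of this set is at least $\ell^{-C}e^{-\Delta(f)\ell}$. Hence $I_n\to\infty$.

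\emph{Suppose that $x+Y_e<0$.} We split (\ref{eq:I}) into three parts according to $\vartheta(f)$.

On $|\vartheta|\le\eta$, the term $sR\vartheta$ tends to zero uniformly. By Lemma \ref{lem:vol}(c), this part converges to $\int_{\vartheta=0}e^{s\xi(f)-s^2/2}d\nu$, which gives $L^e_\infty$.

On $\vartheta<-\eta$, the integrand is at most $e^{Cs-s^2/2}$. It tends to zero uniformly on $\{s\ge\epsilon,\ \vartheta\le-\epsilon\}$ for every $\epsilon>0$. By Lemma \ref{lem:vol}(c), the restriction of $\nu_n$ to $|\vartheta|>\eta$ converges to a measure with no mass on $\{s=0\}\cup\{\vartheta=0\}$. So this part tends to zero.

On $\vartheta>\eta$, put
\[
\Delta_n(f)=\min\{\Delta(f'):f'\in\cE,\ \|f'-f\|<\eta\},
\]
with $\min\emptyset=\infty$. Apply Lemma \ref{lem:vol}(a) with $(\lambda',m')=(\lambda+D,d)$ in the strongly hidden case. In the weakly hidden case, take $D$ to be an integer and $(\lambda',m')=(\lambda,m-D)$. For each fixed $D\geq0$ we obtain
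\begin{equation}\label{eq:up}
\nu_n(s\le4R,\ \Delta_n\ge D)\le\ell^{C}e^{-D\ell}.
\end{equation}
The exponent in (\ref{eq:I}) is at most $C\ell$. Taking $D$ large shows that the set $\Delta_n=\infty$ is negligible.

Now fix one of the finitely many finite values $D$. If $\Delta_n(f)=D$ and $\vartheta(f)>\eta$, there is $f'\in\cE$ within $\eta$ of $f$ with $\Delta(f')=D$ and $\vartheta(f')>0$. By (\ref{eq:c}), $D>0$ and $\vartheta(f')\le\sqrt{D/c}$. We claim that, for some $\epsilon>0$ and all large $n$, every such $f'$ satisfies
\begin{equation}\label{eq:gap}
R\vartheta(f')+\xi(f')-\sqrt{2D\ell}\le-2\epsilon.
\end{equation}
The left side equals
\[
-\sqrt{2c\ell}\,\bigl\{\sqrt{D/c}-\vartheta(f')\bigr\}+x_n\vartheta(f')+\xi(f').
\]
If the claim failed, this would be at least $-o(1)$ along a sequence $f'_n$. As $x_n$ is bounded above, $\vartheta(f'_n)\to\sqrt{D/c}$. A limit point $f^*$ has $\Delta(f^*)\le D=c\vartheta(f^*)^2$ by lower semicontinuity, so $f^*\in\cM(e)$. It also satisfies $x\vartheta(f^*)+\xi(f^*)\ge0$, which contradicts $x+Y_e<0$.

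By (\ref{eq:gap}) and uniform continuity, $R\vartheta(f)+\xi_n(f)\le\sqrt{2D\ell}-\epsilon$ for large $n$. The exponent is then at most $(\sqrt{2D\ell}-\epsilon)^2/2$. By (\ref{eq:up}), the contribution is at most
\[
\ell^C\exp\bigl(-\epsilon\sqrt{2D\ell}+\epsilon^2/2\bigr)\to0.
\]
This proves the convergence in distribution. The proof of Theorem \ref{th:1} shows that $L^e_\infty$ is identically zero or has no atom. So the power also converges.
\end{proof}

\subsection{Comments on the comparison with the Bayes factor rule}

The rule which chooses the A.H.\ when $L(X^n)>1$ needs a divergence of order $(\log n)/n$ even in regular models \cite{RS,Datta}. That logarithm is the price of a level which tends to zero. The test of \cite{KW} avoids this price by fixing the level.

The logarithms in Theorem \ref{th:2} have a different origin and remain at every fixed level. The dominant directions set the threshold. A hidden alternative can raise $L(X^n)$ above it only through a direction $f$ with less prior mass. It then gains $nK\ip ef^2$ in log likelihood and loses $\Delta(f)\ell_n$ in log prior mass.

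\section{Case 3: the direction of the alternative is unknown}

\subsection{Asymptotic form of the detection boundary}

Fix a required power $\gamma'\in(\gamma,1)$, and define
\[
D_n=\sup\bigl\{nK(w)\ :\ w\in W^\perp,\ P_w(L(X^n)>t_n)\le\gamma'\bigr\}.
\]
Thus $D_n/n$ is the divergence beyond which the test has the required power against every alternative. The following is our main result.

\begin{theorem}\label{th:3}
Assume (A1)--(A4). Exactly one of the following holds.
\begin{itemize}
\item[(1)] Every $e\in\cE^\perp$ is visible. Then $D_n\asymp1$.
\item[(2)] Some $e\in\cE^\perp$ is weakly hidden and none is strongly hidden. Then $D_n\sim c^*\log\log n$, where
\[
c^*=\sup_{e\in\cE^\perp}\ \inf_{f\in\cE:\ \lambda(f)=\lambda,\ \ip ef>0}\ \frac{m-m(f)}{\ip ef^2}\in(0,\infty).
\]
\item[(3)] Some $e\in\cE^\perp$ is strongly hidden. Then $D_n\sim c^*\log n$, where
\[
c^*=\sup_{e\in\cE^\perp}\ \inf_{f\in\cE:\ \ip ef>0}\ \frac{\lambda(f)-\lambda}{\ip ef^2}\in(0,\infty).
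\]
\end{itemize}
\end{theorem}

\noindent Remark. The case and the constant $c^*$ do not depend on $\gamma$, on $\gamma'$, or on the positive continuous factor $\chi$ of the prior. In particular, changing a smooth positive prior to another one never removes the logarithm.

\begin{proof}
In (3), taking $f=e$ shows that $c^*$ is finite. In (2), every $e$ in the compact set $\cE^\perp$ has a positive inner product with some $f$ satisfying $\lambda(f)=\lambda$. The largest such inner product is continuous in $e$ and so is bounded below. Hence $c^*$ is finite again. Positivity follows from $c(e)>0$. Let $\ell_n$ be $\log\log n$ in (2) and $\log n$ in (3).

\emph{Upper bound.} Suppose that, along a subsequence, the power at $w_n\in W^\perp$ is at most $\gamma'$. Suppose also that $nK(w_n)\to\infty$ in (1), or that $nK(w_n)\ge(c^*+\epsilon)\ell_n$ in (2) and (3). We may assume $w_n\to w$. If $w\notin W_0$, the power tends to one by Lemma \ref{lem:lik}(c) and (d). If $w\in W_0$, then $\delta_n\to0$, and we may assume $e_n\to e\in\cE^\perp$. Whatever the class of $e$ is, Theorem \ref{th:2}(i) applies, and the power tends to one. Both cases give a contradiction.

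\emph{Lower bound.} Let $e\in\cE^\perp$. In some chart, $e=f(u^0)$ for a point $u^0$ with $(u^0)^k=0$ in the closure of the semianalytic set
\[
\{u\in[0,1]^d:u^k>0,\ \ip{r_{g(u)}}S=0\}.
\]
The curve selection lemma \cite{Loj} gives an analytic arc which starts at $u^0$ and otherwise lies in this set. Along the arc, $\|r\|$ vanishes to a finite order $q$, and $f(u)$ is Lipschitz. So for every small $\delta$ there is $w\in W^\perp$ with
\[
\|r_w\|=\delta,\qquad\|\hat r_w-e\|\le C\delta^{1/q}.
\]

In (2) and (3), choose $e$ in the corresponding hidden class with $c(e)>c^*-\epsilon>0$. Choose $w_n$ on the arc with $R_n^2=2(c^*-\epsilon)\ell_n$. Theorem \ref{th:2}(ii) applies with $x=-\infty$, so the power tends to $\gamma_e\le\gamma<\gamma'$. Hence $\liminf D_n/\ell_n\ge c^*-\epsilon$.

In (1), choose $w_n$ with $R_n=R$ constant. The total variation distance between the laws of $X^n$ under $w_n$ and $p_0$ is at most $(e^{R^2}-1)^{1/2}$. This is less than $\gamma'-\gamma$ for small $R$, so $\liminf D_n>0$.
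\end{proof}

\subsection{Comments on the choice of the prior}

The last argument shows that no test improves on the order $1/n$. This order can always be attained by a Bayesian test, if we allow priors outside the class (A1). So the logarithms are a property of the prior and are not forced by the model.

\begin{proposition}\label{prop}
There are priors, independent of $n$ and arbitrarily close to $\Pi$ in total variation, with the following property. The test which rejects above the $(1-\gamma)$-quantile of $L(X^n)$ under $p_0$ has $D_n=O(1)$.
\end{proposition}

\begin{proof}
By compactness, choose $f_1,\dots,f_J\in\cE$ such that every direction has a positive inner product with one of them. By Lemma \ref{lem:vol}(a), there are neighborhoods $U_j$ of $f_j$ with $\Pi(\|r_w\|\le\delta,\ \hat r_w\in U_j)\le C\omega_{f_j}(\delta)$. Put
\[
\psi(w)=\sum_j1\{0<\|r_w\|\le\epsilon_0,\ \hat r_w\in U_j\}\frac{\omega_{\lambda,m}(\|r_w\|)}{\omega_{f_j}(\|r_w\|)}.
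\]
Summing over dyadic shells gives $\int_{\|r_w\|\le\delta}\psi\,d\Pi\le C\omega_{\lambda,m}(\delta)$. Take the prior proportional to $(1+\epsilon\psi)\varphi_1$, with $\epsilon>0$ small. By Lemma \ref{lem:lik}, $L_n^*=O_p(1)$ under $p_0$, so $t_n^*$ is bounded. By Lemma \ref{lem:vol}(b), the new mass of $\{\|r_w-\delta f_j\|\le\eta\delta\}$ is at least a constant times $\omega_{\lambda,m}(\delta)$, for each fixed $\eta$. Hence the proof of Theorem \ref{th:2}(i) for visible directions applies to every direction. The upper bound follows as in Theorem \ref{th:3}.
\end{proof}

\section{Testing Homogeneity in Normal Mixtures}

\subsection{Asymptotic form of the detection boundary}

Let the N.H.\ be the family of all normal distributions. After an affine change of the data, we take $p_0=\cN(0,1)$. The A.H.\ has $N\ge2$ components:
\begin{equation}\label{eq:mix}
p_w=\sum_{i=1}^Na_i\,\cN(b_i,\sigma^2),\qquad
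\varphi_1(w)=\chi(w)\prod_{i=1}^Na_i^{\alpha-1}\prod_{i<j}|b_i-b_j|^\beta .
\end{equation}
Here $a$ ranges over the simplex, each $b_i$ over a compact interval with $0$ in its interior, and $\sigma^2$ over a compact subinterval of $(0,\infty)$ with $1$ in its interior. The factor $\chi$ is positive and continuous, $\alpha>0$, and $\beta\ge0$. The usual priors have $\beta=0$, and $\beta>0$ gives repulsive priors \cite{PRD,FSR}. The set $W^\perp$ consists of the mixtures with mean $0$ and variance $1$.

Let $\He_j$ be the monic Hermite polynomials. Let $(a_i^*,b_i^*)$ be the $N$-point Gauss quadrature of $\cN(0,1)$, so that
\[
\sum_ia_i^*\He_j(b_i^*)=0\quad(1\le j<2N),\qquad\sum_ia_i^*\He_{2N}(b_i^*)=-N!.
\]
As $\rho\to0$, the mixtures
\begin{equation}\label{eq:GH}
\sum_{i=1}^Na_i^*\,\cN(\rho b_i^*,1-\rho^2)
\end{equation}
approach $p_0$ within $W^\perp$, in the direction $e_*=-\He_{2N}/\sqrt{(2N)!}$. These mixtures and the moment method used below are familiar from estimation with an unknown variance \cite{Lindsay,WuYang}. Put
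\[
\beta_N=4-\frac4{N(N-1)},\qquad\lambda_*=\frac12\Bigl(N+\frac1N\Bigr)+\frac{\beta(N-1)}8.
\]

\begin{theorem}\label{th:4}
The model (\ref{eq:mix}) satisfies (A1)--(A4), and the following hold.
\begin{itemize}
\item[(1)] If $\beta>\beta_N$ and $\alpha\ge\beta/2$, then $D_n\asymp1$.
\item[(2)] If $\beta=\beta_N$ and $\alpha\ge\beta/2$, then $D_n\sim\log\log n$. The only hidden direction is $e_*$, which is weakly hidden with $c(e_*)=1$.
\item[(3)] If $\beta<\beta_N$, then for every $\alpha>0$ the direction $e_*$ is strongly hidden, and $D_n\sim c^*\log n$ with $c^*\ge c(e_*)=\lambda_*-\lambda>0$. For $N=2$,
\[
c^*=c(e_*)=\frac{2+\beta}8-\frac12\min\Bigl\{\alpha,\frac{1+\beta}3\Bigr\}.
\]
\end{itemize}
In (2) and (3), $\cM(e_*)=\{e_*\}$, so the limiting power along (\ref{eq:GH}) is (\ref{eq:power}).
\end{theorem}

\noindent Remark. Since $\beta_N\ge2$, every usual prior is in case (3). For $N=2$, $\alpha=1$ and $\beta=0$, we get $c^*=1/12$. The mixture (\ref{eq:GH}) then has $K\sim\rho^8/12$, which gives the boundary $n\rho^8=\log n$ of the Introduction. The choice $(\alpha,\beta)=(2,4)$ gives the optimal order for every $N$, and no $\beta<4$ does so.

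\begin{proof}
Conditions (A1) and (A2) are clear. Since $\sigma^2=1$ on $W_0$, (A3) holds with $H(x)=Ce^{x^2/20}$. For (A4), use as coordinates the mean, the variance, the weights, and the differences $b_i-b_1$. If $\|r_w\|\le\delta$, the first two lie in intervals of length $O(\delta)$. The third cumulant is also $O(\delta)$, and it is a nonzero polynomial in the remaining coordinates. The prior mass is therefore $O(\delta^{2+\epsilon})$ for some $\epsilon>0$, so $2\lambda>2$. Finally, $e_*\in\cE^\perp$.

\emph{Step 1: moments.} Put
\[
\tau=1-\sigma^2,\qquad M_j=\sum_ia_ib_i^j,\qquad y_j=\ip{r_w}{\He_j}.
\]
Then $r_w=\sum_{j\ge1}y_j\He_j/j!$ near $W_0$, and
\begin{equation}\label{eq:gen}
\sum_ia_ie^{b_iz}=e^{\tau z^2/2}\Bigl(1+\sum_{j\ge1}\frac{y_jz^j}{j!}\Bigr).
\end{equation}
Let $g_j(\tau)$ be the $j$th moment of $\cN(0,\tau)$, regarded as a polynomial in $\tau$. By (\ref{eq:gen}),
\begin{equation}\label{eq:M}
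M_j=g_j(\tau)+y_j+O\bigl(|\tau|\max_{i<j}|y_i|\bigr),\qquad0\le M_2=\tau+y_2.
\end{equation}
Put $\bar y=\max_{j\le2N}|y_j|$ and $y'=\max_{j<2N}|y_j|$. Then $\tau\ge-y'$.

Let $P(x)=\prod_i(x-b_i)$, and expand the identity $\sum_ia_iP(b_i)^2=0$ by (\ref{eq:M}). For $\tau\ge0$, the mean of $P^2$ under $\cN(0,\tau)$ is at least $N!\,\tau^N$, because $P$ is monic. For $\tau<0$, the corresponding polynomial expression is $P(0)^2+O(y')$. In both cases
\begin{equation}\label{eq:sign}
y_{2N}\le-N!\max(\tau,0)^N+Cy'.
\end{equation}
Hence $|\tau|^N=O(\bar y)$ and $M_{2N}=O(\bar y)$. The $b_i$ are bounded, so $M_j=O(\bar y)$ for each $j>2N$. By (\ref{eq:M}) and induction, $y_j=O(\bar y)$ for each $j$. If $\bar y/\|r_w\|$ tended to zero along a sequence approaching $W_0$, compactness of $\cF$ would give a unit vector orthogonal to all Hermite polynomials. Therefore, near $W_0$,
\begin{equation}\label{eq:norm}
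\|r_w\|\asymp\bar y,\qquad-C\|r_w\|\le\tau\le C\|r_w\|^{1/N}.
\end{equation}

\emph{Step 2: the prior near the quadrature.} Write $\tau=\rho^2$ and $b_i=\rho\tilde b_i$, so that $y_j/\rho^j=\sum_ia_i\He_j(\tilde b_i)$. The Jacobian of the first $2N-1$ moments with respect to $(a,\tilde b)$ is a constant times $\prod_ia_i\prod_{i<j}(\tilde b_i-\tilde b_j)^4$. So the ratios $y_j/\rho^j$, $j<2N$, are coordinates near $(a^*,b^*)$. A distribution with at most $N$ atoms is determined by these moments. Thus, up to labels, $(\rho,y_1,\dots,y_{2N-1})$ parametrizes the whole region
\[
\Omega=\{0<\rho\le c_0,\ \ |y_j|\le c_0\rho^j\ \ (j<2N)\}.
\]
Put $\kappa_j=2-(4-\beta)j(j-1)/2$. Then $\kappa_N$ has the sign of $\beta-\beta_N$, and
\[
2\lambda_*=2N-1+\frac{\kappa_N}{2N}.
\]
In the variables $(\rho,a,\tilde b)$, the prior density on $\Omega$ has order $\rho^{N+1+\beta N(N-1)/2}$. Passing to the $y_j$ divides it by $\rho^{N(2N-1)}$. Hence, on $\Omega$,
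\begin{equation}\label{eq:prior}
d\Pi\asymp\rho^{\kappa_N-1}d\rho\,dy_1\cdots dy_{2N-1}.
\end{equation}
Since $|\He_j(\tilde b_i)|\le C\sqrt{j!}$ there, we also have, in $L^2(p_0)$,
\begin{equation}\label{eq:r}
r_w=\sum_{j<2N}\frac{y_j\He_j}{j!}+\rho^{2N}\Bigl\{\frac{N!}{\sqrt{(2N)!}}\,e_*+O\Bigl(\rho+\max_{j<2N}\frac{|y_j|}{\rho^j}\Bigr)\Bigr\}.
\end{equation}

Let $f=\pm\He_j/\sqrt{j!}$ with $1\le j<2N$, and fix $\eta$. By (\ref{eq:r}), the set $\|r_w-\delta f\|\le\eta\delta$ contains all points for which $(y_1,\dots,y_{2N-1})$ lies in a suitable cube of side $c_0\delta$ and $C\delta^{1/(2N-1)}\le\rho\le c_0\delta^{1/(2N)}$. By (\ref{eq:prior}), its mass is at least a constant times
\begin{equation}\label{eq:three}
\begin{cases}
\delta^{2\lambda_*}&(\kappa_N>0),\\
\delta^{2\lambda_*}\log(1/\delta)&(\kappa_N=0),\\
\delta^{2N-1+\kappa_N/(2N-1)}&(\kappa_N<0).
\end{cases}
\end{equation}
In the last case the exponent is smaller than $2\lambda_*$, so $\lambda<\lambda_*$.

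\emph{Step 3: directions correlated with $e_*$.} Suppose that $\|r_w\|\asymp\delta\to0$ and $y_{2N}\le-c_0\delta$. From $M_{2N}\ge0$ and (\ref{eq:M}), we get $\tau^N\ge c_0\delta$. By (\ref{eq:norm}) and $N\ge2$, it follows that $\tau>0$ and $\rho\asymp\delta^{1/(2N)}$. Thus $y_j/\rho^j=O(\rho)$ for $j<2N$, and $w\in\Omega$.

By (\ref{eq:prior}), these parameters have mass $O(\delta^{2\lambda_*})$. So no direction with $\ip f{e_*}>0$ has a pair heavier than $(\lambda_*,1)$. By (\ref{eq:prior}), (\ref{eq:r}) and (\ref{eq:def}), the pair of $e_*$ is exactly $(\lambda_*,1)$.

Next, let $e\in\cE$ be orthogonal to $\He_1,\dots,\He_{2N-1}$. By (\ref{eq:sign}) and (\ref{eq:norm}), $\ip e{\He_{2N}}<0$. The preceding argument and (\ref{eq:r}) then give $e=e_*$. Hence every direction other than $e_*$ has a positive inner product with one of $\pm\He_j$, $1\le j<2N$.

If $\kappa_N<0$, Steps 2 and 3 show that $e_*$ is strongly hidden, $c(e_*)=\lambda_*-\lambda$, and $\cM(e_*)=\{e_*\}$. Theorem \ref{th:3} gives (3), except for the formula for $N=2$.

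\emph{Step 4: the total prior mass.} Assume $\kappa_N\ge0$ and $\alpha\ge\beta/2$. We show that
\begin{equation}\label{eq:total}
\Pi(\|r_w\|\le\delta)\le
\begin{cases}C\delta^{2\lambda_*}&(\kappa_N>0),\\ C\delta^{2\lambda_*}\log(1/\delta)&(\kappa_N=0).\end{cases}
\end{equation}
Since $a_i\le1$, it suffices to take $\alpha=\beta/2$. The monic orthogonal polynomials of the mixing distribution satisfy $P_i=(x-A_i)P_{i-1}-Q_{i-1}P_{i-2}$, with bounded coefficients $A_i$ and $Q_i>0$. By the change of variables of Dumitriu and Edelman \cite{DE}, the measure $\prod_ia_i^{\beta/2-1}\prod_{i<j}|b_i-b_j|^\beta\,da\,db$ becomes a constant times
\[
\prod_{i=1}^{N}dA_i\ \prod_{i=1}^{N-1}Q_i^{\beta(N-i)/2-1}dQ_i .
\]
The map $(A_1,Q_1,A_2,\dots)\mapsto(M_1,M_2,M_3,\dots)$ is triangular, with
\[
\frac{\partial M_{2i-1}}{\partial A_i}=\frac{\partial M_{2i}}{\partial Q_i}=Q_1\cdots Q_{i-1}.
\]
Also $Q_1\cdots Q_j=\sum_ia_iP_j(b_i)^2\le M_{2j}$, since $P_j$ has the least norm among monic polynomials of degree $j$.

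Let $\|r_w\|\le\delta$, so that $|M_i-g_i(\tau)|\le C\delta$ for $i\le2N$. For a large constant $\Lambda$, (\ref{eq:norm}) shows that $\tau$ lies in one of the intervals
\[
T_1=[-\Lambda\delta,\Lambda\delta],\qquad T_j=\bigl((\Lambda\delta)^{1/(j-1)},(\Lambda\delta)^{1/j}\bigr]\quad(2\le j\le N).
\]
Fix $\tau\in T_j$. For $i\le2j-2$, the rescaled moment $M_i/\tau^{i/2}$ is within $C/\Lambda$ of $g_i(1)$. Hence $Q_i\asymp\tau$ for $i<j$. The Jacobian of $(A_1,Q_1,\dots,A_j)\mapsto(M_1,\dots,M_{2j-1})$ then has order $\tau^{(j-1)^2}$. These $2j-1$ coordinates contribute at most
\[
C\delta^{2j-1}\,\tau^{-(j-1)^2}\prod_{i<j}\tau^{\beta(N-i)/2-1}.
\]
If $j<N$, then $M_{2j}=O(\delta)$, so $Q_j\le C\delta/\tau^{j-1}$. This coordinate contributes at most $C(\delta/\tau^{j-1})^{\beta(N-j)/2}$. The later coordinates contribute a constant. The mass at a given $\tau\in T_j$ is therefore at most
\[
C\,\delta^{2j-1+\beta(N-j)/2}\,\tau^{\kappa_j/2-1},
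\]
where all powers of $\tau$ are absent if $j=1$.

We have $\kappa_j>0$ for $j<N$. Integration over $T_j$ gives $O(\delta^{E_j})$, with
\[
E_j=2j-1+\frac{\beta(N-j)}2+\frac{\kappa_j}{2j},
\]
and with an additional factor $\log(1/\delta)$ only when $j=N$ and $\kappa_N=0$. Since
\[
E_j-E_{j+1}=\frac{\kappa_{j+1}}{2j(j+1)}\ge0,\qquad E_N=2\lambda_*,
\]
we obtain (\ref{eq:total}).

By (\ref{eq:three}) and (\ref{eq:total}), the directions $\pm\He_j/\sqrt{j!}$, $1\le j<2N$, are dominant. By Step 3, every direction other than $e_*$ is visible. If $\kappa_N>0$, then $(\lambda,m)=(\lambda_*,1)$, so $e_*$ is dominant and visible too. If $\kappa_N=0$, then $(\lambda,m)=(\lambda_*,2)$. Step 3 shows that $e_*$ is then weakly hidden, with $c(e_*)=1$ and $\cM(e_*)=\{e_*\}$. Theorem \ref{th:3} gives (1) and (2).

\emph{Step 5: two components.} Let $N=2$ and $\beta<2$. Put $a=a_2$, $b=b_2-b_1$ and $\theta=\min\{\alpha,(1+\beta)/3\}<1$. The third cumulant is
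\[
k_3=a(1-a)(1-2a)b^3.
\]
For $\theta'<\theta$, the function $|k_3|^{-\theta'}$ is integrable against $\{a(1-a)\}^{\alpha-1}|b|^\beta da\,db$. The mean and the variance contribute $O(\delta^2)$ to $\Pi(\|r_w\|\le\delta)$, so Markov's inequality gives $2\lambda\ge2+\theta$.

Conversely, fix $\eta$ and a small $\epsilon>0$, and take $a\le1/4$ and $|b|\le\epsilon$. Each cumulant of order at least four is $O(\epsilon|k_3|)$. Require that the mean and the variance be within $\epsilon\delta$ of $0$ and $1$, and that $k_3$ be within $\epsilon\delta$ of $\pm\sqrt6\,\delta$. By (\ref{eq:gen}), (\ref{eq:norm}) and compactness of $\cF$, we have $\|r_w\mp\delta\He_3/\sqrt6\|\le\eta\delta$ for small $\epsilon$ and $\delta$.

The part with $a\in[1/8,1/4]$ and $|b|\asymp\delta^{1/3}$ has mass of order $\delta^{2+(1+\beta)/3}$. The part with $|b|\in[\epsilon/2,\epsilon]$ and $a\asymp\delta$ has mass of order $\delta^{2+\alpha}$. Hence
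\[
\lambda(\pm\He_3/\sqrt6)=\lambda=1+\theta/2.
\]
By Step 3, every $e\in\cE^\perp$ other than $e_*$ has $\ip e{\He_3}\ne0$, so it is not strongly hidden. Therefore $c^*=\lambda_*-\lambda=(2+\beta)/8-\theta/2$.
\end{proof}

The loss under the usual priors grows with the number of components. Let $\beta=0$ and $1\le j\le2N$. Apply (\ref{eq:prior}) to the region $\rho\asymp\delta^{1/j}$, $|y_i|\le c_0\min(\delta,\rho^i)$, on which $\|r_w\|=O(\delta)$. This gives $2\lambda\le(N+2)/j+(j-1)/2$. Taking $j$ near $\sqrt{2N}$, we obtain $c(e_*)=N/2-O(\sqrt N)$.

\subsection{Comments from the viewpoint of singular learning theory}

The threshold $\lambda$ is a minimum over the divisors of a resolution, and it determines the order of $L(X^n)$ under the N.H. The power also depends on the divisors which do not attain this minimum, and on the angles between the directions they carry. Local thresholds at parameter points do not separate these directions. For $N=2$, both $e_*$ and $\pm\He_3/\sqrt6$ arise at the single point $a_1=a_2=1/2$, $b_1=b_2=0$, $\sigma^2=1$.

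Our result agrees with the scaling of \cite{KW} in their location model. Consider $(1-a)\cN(0,1)+a\cN(b,1)$ with a fixed uniform prior on $[0,1]\times[0,B]$. Here $r_w$ is $ab$ times an analytic vector whose inner product with $\He_1$ equals one. So $(\lambda,m)=(1/2,2)$, the direction $\He_1$ is dominant, and every direction is visible. The hidden direction in Theorem \ref{th:4} appears because a smaller common variance can cancel the spread of the means.

A small Dirichlet parameter is often recommended because it empties redundant components \cite{RM}. It does not help this test. For $N=2$ and $\beta=0$, the constant $c^*$ increases from $1/12$ to $1/4$ as $\alpha$ decreases from $1/3$ to $0$.

\section{Conclusion}

We determined the power of the Bayesian likelihood ratio test at a fixed level in analytic singular models. The detection boundary has one of three orders, and the directional learning coefficients give both the order and, in the two logarithmic cases, the exact constant. For normal mixtures with an unknown common variance, the usual priors always lose a factor $\log n$. A sufficiently repulsive prior with a sufficiently large Dirichlet parameter removes this loss.

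The results have the following limits. The N.H.\ is simple or an exponential family, and the boundary is computed at each fixed null distribution, without a claim of uniformity over the N.H. For $N\ge3$ in Theorem \ref{th:4}(3), the constant $c^*$ is given by the formula of Theorem \ref{th:3} and bounded below, but it is not evaluated in closed form. The range $\beta\ge\beta_N$, $\alpha<\beta/2$ is covered by Theorem \ref{th:3}, but we have not identified its case. A natural next problem is a N.H.\ which is itself singular, as in testing $N$ against $N+1$ components.

\begin{thebibliography}{99}

\bibitem{Hartigan} J.~A. Hartigan. A failure of likelihood asymptotics for normal mixtures. \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, 2:807--810, 1985.

\bibitem{DG} D.~Dacunha-Castelle and E.~Gassiat. Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.}, 27:1178--1209, 1999.

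\bibitem{LiuShao} X.~Liu and Y.~Shao. Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.}, 31:807--832, 2003.

\bibitem{ChenLi} J.~Chen and P.~Li. Hypothesis test for normal mixture models: the EM approach. \emph{Ann. Statist.}, 37:2523--2542, 2009.

\bibitem{KS} H.~Kasahara and K.~Shimotsu. Testing the order of multivariate normal mixture models. arXiv:1902.02920, 2019.

\bibitem{W2001} S.~Watanabe. Algebraic analysis for nonidentifiable learning machines. \emph{Neural Computation}, 13:899--933, 2001.

\bibitem{W2009} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem{WA} S.~Watanabe and S.~Amari. Learning coefficients of layered models when the true distribution mismatches the singularities. \emph{Neural Computation}, 15:1013--1033, 2003.

\bibitem{KW} N.~Kariya and S.~Watanabe. Asymptotic analysis of the Bayesian likelihood ratio for testing homogeneity in normal mixture models. arXiv:1812.03510, 2018.

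\bibitem{KW2} N.~Kariya and S.~Watanabe. Testing homogeneity for normal mixture models: variational Bayes approach. arXiv:1912.07041, 2019.

\bibitem{Kariya} N.~Kariya. Singular asymptotics of SPADE in quantum source discrimination. arXiv:2605.14432, 2026.

\bibitem{Plummer} S.~Plummer. Hypothesis testing over observable regimes in singular models. arXiv:2602.24165, 2026.

\bibitem{AP} D.~W.~K. Andrews and W.~Ploberger. Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica}, 62:1383--1414, 1994.

\bibitem{Janssen} A.~Janssen. Global power functions of goodness of fit tests. \emph{Ann. Statist.}, 28:239--253, 2000.

\bibitem{Atiyah} M.~F. Atiyah. Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.}, 23:145--150, 1970.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

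\bibitem{RS} H.~Rubin and J.~Sethuraman. Bayes risk efficiency. \emph{Sankhy\=a A}, 27:347--356, 1965.

\bibitem{Datta} J.~Datta, N.~G. Polson, V.~Sokolov, and D.~Zantedeschi. A new look at Bayesian testing. arXiv:2602.11132, 2026.

\bibitem{Loj} S.~\L ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES lecture notes, 1965.

\bibitem{PRD} F.~Petralia, V.~Rao, and D.~B. Dunson. Repulsive mixtures. \emph{Advances in Neural Information Processing Systems}, 25, 2012.

\bibitem{FSR} J.~F\'uquene, M.~Steel, and D.~Rossell. On choosing mixture components via non-local priors. \emph{J. R. Stat. Soc. B}, 81:809--837, 2019.

\bibitem{Lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17:722--740, 1989.

\bibitem{WuYang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.

\bibitem{DE} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

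\bibitem{RM} J.~Rousseau and K.~Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B}, 73:689--710, 2011.

\end{thebibliography}
\end{document}
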